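# A Tight Asymptotic Ratio of 3.591… for the Whittle Index Policy in Continuous-Time Caching with Exogenous Markov Popularity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a cache that holds $M$ of $K$ contents with Markovian popularity. Missing a content incurs a running cost, and fetching one incurs a fixed cost. We determine the worst-case performance of the Whittle index policy for this restless bandit with switching costs. We work in the regime of Whittle's conjecture: long-run average cost, finitely many classes of finite irreducible continuous-time chains, and $K\to\infty$ with $M$ proportional to $K$. Let $\theta=3.591\ldots$ solve $\theta\ln\theta=\theta+1$. If popularity does not depend on caching and the time between cache updates tends to zero, the policy asymptotically costs at most $\theta$ times the optimum. The bound extends to action-dependent popularity if the problem is indexable and the stationary occupancies do not oscillate. When the cache is updated after every popularity change, $\theta$ cannot be improved, even for two-state contents. In that regime an arbitrarily small fetching cost can destroy asymptotic optimality. The proofs treat the policy as a limit order book.

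## 1 Introduction

A base station can serve a request locally if the requested content is in its cache. Popularity changes over time, so the cache has to be refreshed, and each refresh uses the backhaul. A caching policy must weigh the cost of missing contents against the cost of fetching them.

Pavamana and Singh [1] formulated this problem as a restless multi-armed bandit (RMAB) with switching costs. They gave conditions for indexability and found the Whittle index policy to be nearly optimal in small numerical examples. They left performance bounds and more general popularity dynamics for future work.

One might expect the policy to become optimal as the system grows. This is Whittle's conjecture [2], which Weber and Weiss [3] proved for continuous-time bandits under a global attractor hypothesis. In their model, however, actions can be changed free of charge.

In this work we determine what becomes of that theorem when switching is costly. We consider long-run average cost and finitely many classes of finite irreducible popularity chains. The cache size is proportional to the number $K$ of contents, and the cache is updated every $h_K$ time units, where $h_K\to0$. Let
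$$\theta=3.5911\ldots,\qquad \theta\ln\theta=\theta+1 .$$
We prove the following as $K\to\infty$.

1. The running cost of the Whittle index policy plus $1/\theta$ times its fetching cost is at most the optimal total cost plus $o(K)$. This holds for every indexable problem whose stationary occupancies do not oscillate (Theorem 1).
2. If popularity does not depend on caching, both hypotheses hold automatically (Theorem 2).
3. If $Kh_K\to0$, the factor $\theta$ is tight, already for two-state contents whose popularity does not depend on caching (Theorem 3).
4. If $Kh_K\to0$, failure is also common. Take any single action-independent chain with positive transition rates, distinct missing costs and no holding cost. At all capacities in an explicit intermediate range, every sufficiently small positive fetching cost causes a loss of order $K$ (Theorem 4 and Corollary 1).

The loss has a simple source. The index of a content is computed as if cache space had a constant price. The price that keeps the cache exactly full instead fluctuates rapidly, and its fluctuations need not shrink as $K$ grows. Contents are fetched at its lows and evicted at its highs.

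### 1.1 Related Work

**Content Caching.** The model of [1] has discounted cost, time slots and birth-death popularity on an infinite state space. We use its cost structure with arbitrary finite chains, in the limit of short slots and vanishing discount. Koley and Singh [4] apply Whittle indices to a continuous-time caching problem with content ageing and assess the policy numerically.

**Restless Multi-armed Bandit Problems.** Verloop [5] extended the theorem of Weber and Weiss to several classes and to other priority policies. Gast, Gaujal and Yan [6] obtained exponential convergence rates. In the continuous-time models of [3,5,6], an action affects only transition rates and running costs, so switching costs are excluded. For a fixed slot length, caching is an ordinary discrete-time RMAB of the kind studied in [6]. There, the number of popularity changes per slot grows with $K$. Our lower bounds concern the opposite regime.

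Banks and Sundaram [7] showed that no index policy is exactly optimal for classical bandits with switching costs. Asawa and Teneketzis [8] studied the two-index rule for that problem. Le Ny, Dahleh and Feron [9] gave linear programming relaxations for restless bandits with switching costs. Guha, Munagala and Shi [10] obtained a 2-approximation for their class of monotone bandits with switching costs, using a different index. We know of no earlier tight bound for the Whittle index policy in the regime considered here.

**Limit Order Books.** In the model of Stigler [11] and Luckock [12], each arriving order trades with the best compatible order on the other side. Luckock derived balance equations for the laws of the best bid and the best ask. Kelly and Yudovina [13] and Swart [14] developed the rigorous theory.

The constant $\theta$ comes from this literature. In [13], $1/\theta\approx0.278$ is the critical proportion of market orders when bids and asks have the same price distribution. Our comparison function in Appendix C is a multiple of the best-bid distribution function found there. We add the reduction from index policies to order books, and a bound on the trading volume for arbitrary order flows. That bound also allows batching and the return of traded items to the book.

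**Organisation.** Section 2 presents the model. Section 3 defines the Whittle index policy and proves the performance bound. Section 4 removes its hypotheses when popularity does not depend on caching. Section 5 gives the lower bounds, and Section 6 concludes. The longer proofs are in the appendices.

## 2 System Model and Caching Problem

### 2.1 System Model

There are $K$ contents of equal size, divided into finitely many classes. Class $j$ has $K_j$ contents. The cache holds exactly $M$ contents at all times, as in [2,3]. We let $K\to\infty$ with
$$K_j/K\to\kappa_j>0,\qquad M/K\to\alpha\in(0,1).$$
The classes, transition rates and costs do not depend on $K$.

**Content Popularity.** A content of class $j$ has a popularity $r$ in a finite set $\mathcal R_j$, and these sets are disjoint. It also has a status $a$, equal to $1$ if it is cached and $0$ otherwise. Given their statuses, the contents evolve independently, each with the generator $Q^a$ of its status. Both $Q^0$ and $Q^1$ are irreducible on each class. We call a change of popularity a *jump*. Popularity is *exogenous* if $Q^0=Q^1$.

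The state of a content is $v=(a,r)$, and $\mathcal S$ is the set of all states. We write
$$\bar v=(1-a,r),\qquad \nu(v)=\sum_{r'\ne r}Q^a(r,r'),$$
and we fix a constant $\bar\nu>0$ with $\nu(v)\le\bar\nu$ for all $v$.

**Costs.** A content in state $v$ incurs a running cost at rate $c(v)\ge0$. Thus $c(0,r)$ is the content missing cost, and $c(1,r)$ is a holding cost, which may be zero. Each fetch costs $d>0$. Evictions are free.

### 2.2 Optimal Caching Problem

The cache is updated at the multiples of a slot length $h_K$. We assume throughout that $h_K\to0$. We allow $h_K=0$, which means that a slot ends and an update occurs after every jump.

Let $J_K^*$ be the least long-run average cost over all nonanticipating policies.

**Remark 1.** If popularity is exogenous and there is no holding cost, evictions can be postponed at no cost. Allowing at most $M$ cached contents, as in [1], then gives the same optimum.

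## 3 Whittle Index Policy

### 3.1 Single Content Caching Problem

Consider one content that pays a price $\lambda$ per unit time while cached. For a discount rate $\eta>0$, its optimal cost satisfies
$$V(a,r)=\min_{a'\in\{0,1\}}\{da'(1-a)+N(a',r)\},$$
$$N(a,r)=\frac{c(a,r)+\lambda a+\sum_{r'\ne r}Q^a(r,r')V(a,r')}{\nu(a,r)+\eta}.$$
Put $g_\lambda(r)=N(0,r)-N(1,r)$. Not caching is optimal in state $(a,r)$ exactly when $g_\lambda(r)\le d(1-a)$.

**Definition 1** (*Whittle index*). The problem is indexable at rate $\eta$ if, for every $(a,r)$, the set $\{\lambda:g_\lambda(r)\le d(1-a)\}$ is a half-line $[w_\eta(a,r),\infty)$. Its endpoint is the Whittle index of $(a,r)$.

By continuity, $g_\lambda(r)=d(1-a)$ at $\lambda=w_\eta(a,r)$. Hence $w_\eta(0,r)<w_\eta(1,r)$.

**Definition 2** (*Whittle order*). A strict total order $\succ$ on $\mathcal S$ is a Whittle order if, along some sequence $\eta\to0$, the problem is indexable and $v\succ v'$ implies $w_\eta(v)\ge w_\eta(v')$.

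There are finitely many orders, so a Whittle order exists whenever the problem is indexable at arbitrarily small rates. We then call the problem *indexable*, and we fix any Whittle order together with its sequence of rates.

We call the states in $\mathcal B=\{(0,r)\}$ *bids* and those in $\mathcal A=\{(1,r)\}$ *asks*. An uncached content bids for space, and a cached content asks a price for giving it up. We write $\mathcal B_{\prec v}$ for the set of bids below $v$, and similarly for other comparisons. For a function $x$ on $\mathcal S$ we write $x(U)=\sum_{v\in U}x(v)$.

Let $\gamma_j(\lambda)$ be the optimal average cost of a single class $j$ content at price $\lambda$. Whittle's Lagrangian bound is
$$L(\lambda)=\sum_j\kappa_j\gamma_j(\lambda)-\lambda\alpha .$$

**Lemma 1.** *The indices stay bounded as $\eta\to0$. If $\lambda_\eta\to\lambda\in\mathbb R$, there is a function $\psi$ on $\mathcal S$ such that the losses*
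$$\ell(a,r)=c(a,r)+\lambda a+\sum_{r'}Q^a(r,r')\psi(a,r')-\gamma_j(\lambda)\qquad(r\in\mathcal R_j),$$
$$k(a,r)=d(1-a)+\psi(1-a,r)-\psi(a,r)$$
*have the following properties.*

1. *$\ell\ge0$ and $0\le k\le d$.*
2. *If $w_\eta(v)\ge\lambda_\eta$ for all $\eta$, then $k(v)=0$ for a bid $v$, and $\ell(v)=0$ for an ask $v$.*
3. *If $w_\eta(v)\le\lambda_\eta$ for all $\eta$, then $\ell(v)=0$ for a bid $v$, and $k(v)=0$ for an ask $v$.*

*Moreover, $L(\lambda)\le\liminf_K J_K^*/K$.*

*Proof.* See Appendix A. ∎

Here $\ell(v)$ is the rate of loss from keeping the status in state $v$, and $k(v)$ is the loss from switching it. Passing to a subsequence, we assume that $w_\eta$ converges to a limit $w$.

### 3.2 Whittle Index Policy for the RMAB

At each update, the Whittle index policy caches the $M$ contents whose states are highest in $\succ$. Equivalently, it swaps the $i$th highest bid with the $i$th lowest ask for every $i$ at which that bid exceeds that ask. Since $(1,r)\succ(0,r)$, all occupied bids lie below all occupied asks after an update.

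At the next update every swapped bid exceeds every swapped ask. So either all the fetched contents or all the evicted contents have jumped in between. We record this fact:

$$\text{the number of swaps at an update is at most the number of jumps in its slot.}\tag{1}$$

Start the policy from any initial state. Let $H_K$ be its long-run average running cost and $F_K$ its long-run fetch rate. Its total cost is $J_K=H_K+dF_K$.

Let $Z(t)$ be the vector that counts the contents in each state. It is a finite Markov chain, observed at updates if $h_K>0$. Hence $H_K$ and $F_K$ are means under one of its stationary laws, and from now on we use that law. When $h_K>0$ we round fixed times down to update epochs, which does not affect any limit. The norm $\|\cdot\|$ is the $\ell_1$ norm.

**Assumption 1.** For every choice of stationary laws, $\sup_{t\le1}\|Z(t)-Z(0)\|/K\to0$ in probability.

**Remark 2.** Assumption 1 holds if $Z(0)/K$ concentrates at one point, which is the purpose of a global attractor hypothesis. It also permits many equilibria. Some such hypothesis is needed for general arms even without switching costs [3].

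The next lemma describes the large system. Its variables are the occupancy $z(v)$, the rate $n(v)$ of status switches out of $v$, and two laws $\mu$ and $\sigma$. These are the laws of the best bid and the best ask in an auxiliary order book. The rate of jumps into $(a,r)$ is
$$I(a,r)=\sum_{r'\ne r}z(a,r')Q^a(r',r).$$

**Lemma 2.** *Under Assumption 1, every sequence $K\to\infty$ has a subsequence along which*
$$H_K/K\to\mathbb E\sum_v z(v)c(v),\qquad F_K/K\to\mathbb E f,$$
*for nonnegative random variables $(z,n,f,\mu,\sigma)$ with the following properties almost surely.*

(a) *The vector $z$ gives mass $\kappa_j$ to class $j$. Also $z(\mathcal A)=\alpha$, $n(\mathcal B)=n(\mathcal A)=f$, and*
$$I(v)+n(\bar v)=n(v)+\nu(v)z(v)\quad\text{for all }v.\tag{2}$$

(b) *Let $b$ be the highest bid and $s$ the lowest ask with $z>0$. Then $b\prec s$. Both $n$ and $\mu$ vanish on $\mathcal B_{\prec b}$, and both $n$ and $\sigma$ vanish on $\mathcal A_{\succ s}$. Also $n(v)\le n(\mathcal A_{\prec v})$ for bids $v$, and $n(v)\le n(\mathcal B_{\succ v})$ for asks $v$.*

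(c) *The laws $\mu$ and $\sigma$ are the marginals of a law on pairs $(x,y)\in\mathcal B\times\mathcal A$ with $x\prec y$.*

(d) *Define*
$$\tilde n(v)=\begin{cases}I(v)\,\sigma(\mathcal A_{\prec v})+\mu(v)\,I(\mathcal A_{\prec v}),&v\in\mathcal B,\\ I(v)\,\mu(\mathcal B_{\succ v})+\sigma(v)\,I(\mathcal B_{\succ v}),&v\in\mathcal A.\end{cases}$$
*Then $n(\mathcal B_{\preceq v})\le\tilde n(\mathcal B_{\preceq v})$ and $n(\mathcal A_{\succeq v})\le\tilde n(\mathcal A_{\succeq v})$ for all $v$.*

(e) *If $Kh_K\to0$, then $n=\tilde n$.*

*Proof.* See Appendix B. ∎

### 3.3 Performance Bound

A swap *straddles* $v$ if its bid is at least $v$ and its ask is at most $v$. Every swap meets at least one of these two conditions. So the rate of swaps that straddle $v$ is
$$S(v)=n(\mathcal B_{\succeq v})+n(\mathcal A_{\preceq v})-f .$$
At the price $w(v)$, such a swap is optimal for both contents involved. The key step is that some single price is straddled by a fixed fraction of all swaps.

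**Lemma 3.** *Properties (a)–(d) of Lemma 2 imply $f\le\theta\max_{b\preceq v\preceq s}S(v)$.*

*Proof.* See Appendix C. ∎

**Theorem 1.** *Suppose that the problem is indexable, that Assumption 1 holds and that $h_K\to0$. Then*
$$\limsup_{K\to\infty}\frac{H_K+dF_K/\theta}{K}\ \le\ \liminf_{K\to\infty}\frac{J_K^*}{K}.\tag{3}$$
*In particular, $J_K\le\theta J_K^*+o(K)$.*

*Proof.* Fix a realisation of the limit in Lemma 2. For any $\psi$ from Lemma 1, multiply (2) by $\psi(v)$ and sum over $v$. This gives
$$\sum_v z(v)c(v)+df=L(\lambda)+\sum_v z(v)\ell(v)+\sum_v n(v)k(v).\tag{4}$$
By Lemma 3 there is a state $v^*$ with $b\preceq v^*\preceq s$ and $S(v^*)\ge f/\theta$. Apply Lemma 1 with $\lambda_\eta=w_\eta(v^*)$.

Every bid with $z>0$ is at most $v^*$, and every ask with $z>0$ is at least $v^*$. Hence $\sum_v z(v)\ell(v)=0$. Also, $k$ vanishes on $\mathcal B_{\succeq v^*}$ and on $\mathcal A_{\preceq v^*}$, so
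$$\sum_v n(v)k(v)\le d\,\big[n(\mathcal B_{\prec v^*})+n(\mathcal A_{\succ v^*})\big]=d\,[f-S(v^*)].$$
Substituting in (4) yields
$$\sum_v z(v)c(v)+df/\theta\le L(w(v^*))\le\liminf_K J_K^*/K .$$
Taking expectations proves (3). The last assertion follows because $H_K\ge0$. ∎

## 4 Popularity Independent of the Caching Action

Let $Q^0=Q^1=Q$. Since $V(0,r)-V(1,r)$ is $g_\lambda(r)$ truncated to $[0,d]$, we have
$$(\nu(0,r)+\eta)\,g_\lambda(r)=c(0,r)-c(1,r)-\lambda+\sum_{r'\ne r}Q(r,r')\min\{d,g_\lambda(r')^+\}.\tag{5}$$
This is the fixed point equation of a monotone contraction, so $g_\lambda$ is nonincreasing in $\lambda$. Using (5) once more gives
$$g_\lambda(r)-g_{\lambda'}(r)\ge\frac{\lambda'-\lambda}{\bar\nu+\eta}\qquad(\lambda<\lambda').\tag{6}$$
The problem is therefore indexable, as observed in [1] for slotted time.

**Lemma 4.** *If popularity is exogenous, Assumption 1 holds.*

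*Proof.* See Appendix D. ∎

**Theorem 2.** *If popularity is exogenous and $h_K\to0$, then (3) holds. In particular, $J_K\le\theta J_K^*+o(K)$.*

*Proof.* Combine (6), Lemma 4 and Theorem 1. ∎

For the lower bounds we need to know that the Lagrangian bound is attained. The argument is a standard one: fix the price in advance and leave a little spare capacity.

**Lemma 5.** *If popularity is exogenous, then $J_K^*/K\to\max_\lambda L(\lambda)$.*

*Proof.* See Appendix E. ∎

## 5 Tightness of the Bound

In this section $Kh_K\to0$, which includes updating after every jump. The results hold from every initial state and for every Whittle order.

**Theorem 3.** *Let $Kh_K\to0$. For every $\varepsilon>0$ there is an instance with exogenous two-state popularity and no holding cost for which*
$$\liminf_{K\to\infty}J_K/J_K^*\ge\theta-\varepsilon .$$

*Proof.* See Appendix F. ∎

Together, Theorems 2 and 3 show that the worst asymptotic ratio for exogenous popularity in this regime is exactly $\theta$. The instance consists of identical on-off contents and a small fraction of rapidly flickering ones. The flickering contents carry almost no demand, yet they multiply the fetch traffic by nearly $\theta$.

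A loss of order $K$ requires no special construction.

**Theorem 4.** *Let $Kh_K\to0$. Consider one class with exogenous popularity, positive transition rates between all distinct popularity levels, and distinct limiting indices. Let $\lambda^*$ maximise $L$. Suppose there are asks $v_1,v_3$ and bids $v_2,v_4$ with*
$$w(v_1)<w(v_2)<\lambda^*<w(v_3)<w(v_4).$$
*Then $\liminf_K(J_K-J_K^*)/K>0$.*

*Proof.* Apply Lemma 1 with $\lambda_\eta=\lambda^*$, taking $\psi$ as constructed in Appendix A. By (6), $k(v)>0$ for every bid with $w(v)<\lambda^*$ and for every ask with $w(v)>\lambda^*$. By (4) and Lemma 5, it suffices to show that $\sum_v n(v)k(v)>0$ in every realisation of Lemma 2.

Suppose that this sum is zero. Then $n(v_2)=n(v_3)=0$. Since all rates are positive, any state with $z(v)=0$ has $I(v)>0$, and hence $n(v)>0$ by (2). Therefore $z(v_2)>0$ and $z(v_3)>0$, which gives
$$v_1\prec v_2\preceq b\prec s\preceq v_3\prec v_4 .$$
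Thus $z(v_1)=z(v_4)=0$, and so $I(v_1)>0$ and $I(v_4)>0$.

By Lemma 2(e), every ask in the support of $\sigma$ has $n(v)\ge\sigma(v)I(v_4)>0$. Its index is therefore at most $\lambda^*$. Similarly, every bid in the support of $\mu$ has index at least $\lambda^*$. Since the indices are distinct, this contradicts Lemma 2(c). ∎

**Corollary 1.** *Let $Kh_K\to0$. Consider one class with exogenous popularity on $\{1,\dots,R\}$, positive transition rates, stationary law $\pi$ and no holding cost. Suppose that $c(0,1)<\dots<c(0,R)$ and*
$$\pi(R-1)+\pi(R)<\alpha<1-\pi(1)-\pi(2).$$
*Then $\liminf_K(J_K-J_K^*)/K>0$ for every sufficiently small $d>0$.*

*Proof.* For small $d$, equation (5) gives
$$w(1,r)=c(0,r)+d\sum_{r'>r}Q(r,r'),\qquad w(0,r)=c(0,r)-d\sum_{r'<r}Q(r,r').$$
These indices are distinct. As $d\to0$, the function $L$ converges uniformly to $\sum_r\pi(r)\min\{c(0,r),\lambda\}-\lambda\alpha$. All maximisers of this concave limit lie in $[c(0,3),c(0,R-2)]$. Apply Theorem 4 with the states $(1,1)$, $(0,2)$, $(1,R-1)$ and $(0,R)$. ∎

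## 6 Conclusion

We considered large caches with finitely many classes of contents under average cost. For exogenous popularity and continuous updating, the worst asymptotic ratio of the Whittle index policy is $\theta=3.591\ldots$. Dividing only the fetching cost by $\theta$ removes the whole excess.

For action-dependent popularity the bound requires indexability and Assumption 1. We have not proved Assumption 1 for finite versions of the action-dependent birth-death chains of [1]. Rates of convergence also remain open, as does the exact ratio when $Kh_K$ tends to a positive constant.

## A Proof of Lemma 1

Take $\eta\le1$ and $\lambda$ in a bounded set. Then $\eta V$ is bounded. Any state can be reached from any other state of its class in bounded mean time, with at most one fetch. Hence the differences of $V$ within a class are bounded uniformly in $\eta$. The same bounds hold for $V^a$, the discounted running cost of keeping status $a$ forever at price zero.

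The function $V(0,\cdot)=V(1,\cdot)=V^0$ solves the optimality equation with $g_\lambda<0$ as soon as
$$c(1,\cdot)+\lambda+Q^1V^0-\eta V^0>0 .$$
The function $V(a,\cdot)=V^1+\lambda/\eta+d(1-a)$ solves it with $g_\lambda>d$ as soon as
$$c(0,\cdot)+Q^0V^1-\eta V^1-\lambda-\eta d>0 .$$
The first condition holds for all large $\lambda$ and the second for all very negative $\lambda$, uniformly in $\eta$. So the indices are bounded.

Now use the price $\lambda_\eta$. In each class, subtract from $V$ its value at one reference state. Along a subsequence the result converges to a function $\psi$. Also $\eta V\to\gamma_j(\lambda)$, by the vanishing discount theory of finite Markov decision problems [17]. Thus
$$\ell=\lim(\nu+\eta)(N-V),\qquad k(v)=\lim\,[d(1-a)+V(\bar v)-V(v)].$$
We have $N\ge V$ and $0\le V(0,r)-V(1,r)\le d$, which proves part 1.

Before the limit, the first expression vanishes where keeping the status is optimal, and the second vanishes where switching is optimal. Caching is optimal in $v$ if $\lambda_\eta\le w_\eta(v)$, and not caching is optimal if $\lambda_\eta\ge w_\eta(v)$. This proves parts 2 and 3.

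Finally, apply Dynkin's formula to $\psi$ for a class $j$ content under any policy:
$$\mathbb E\Big[\int_0^T(c+\lambda a)\,dt+d\cdot\#\{\text{fetches}\}\Big]=\gamma_j(\lambda)T+\mathbb E\Big[\int_0^T\ell\,dt+\sum_{\text{switches}}k\Big]+O(1).$$
Summing over the contents gives $J_K^*\ge\sum_jK_j\gamma_j(\lambda)-\lambda M$. ∎

## B Proof of Lemma 2

The jumps are dominated by a Poisson process of rate $\bar\nu K$. Since $h_K\to0$, the largest number of jumps in one slot of $[0,1]$ is $o(K)$ in probability. By (1), the same holds for swaps.

*The auxiliary book.* At the start of each slot, form a new book with one order for each content, placed at its state. Whenever a content jumps into a state $v$, add an order at $v$ and do not withdraw its old order. If a new bid exceeds the lowest ask, match the two and remove them. Treat a new ask below the highest bid in the same way. The highest bid in the book is then always below the lowest ask.

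*The limit.* Consider $Z(0)/K$, the numbers of switches out of each state during $[0,1]$ divided by $K$, and the occupation law on $[0,1]$ of the book's pair (highest bid, lowest ask). These are tight. Along a subsequence they converge in law to $z$, to $n$, and to a law with marginals $\mu$ and $\sigma$. By Skorokhod's representation we may take this convergence, and that of all error terms below, to be almost sure. Poisson domination and (1) give uniform integrability. So $H_K/K$ and $F_K/K$ converge as stated.

Each count of jumps or matches differs from its compensator by a martingale of variance $O(K)$. By Assumption 1, uniformly on $[0,1]$, jumps into $v$ have intensity $K(I(v)+o(1))$. Jumps out of $v$ have intensity $K(\nu(v)z(v)+o(1))$. The net change in each coordinate of $Z$ is $o(K)$. This proves (a).

Occupied bids lie below occupied asks after an update, so $b\prec s$. The states $b$ and $s$ each hold a positive fraction of the contents. Neither is exhausted during a slot, in the system or in the book. This gives the vanishing statements in (b). The last two inequalities in (b) hold because every swap pairs a bid with a lower ask. Property (c) is inherited from the book.

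A bid order at $v$ is matched in one of two ways. It may arrive while the lowest ask is below $v$, or it may be the highest bid when an ask below $v$ arrives. So the number of matched orders at $v$, divided by $K$, tends to $\tilde n(v)$. The same holds for asks.

*Comparison with the system.* Suppose that an update makes $m$ swaps. The $m$ swapped bids all exceed the $m$ swapped asks, and each of them corresponds to a distinct order of that slot. No bid left in the book exceeds an ask left in the book. So one of these two groups has been matched entirely, and the book has made at least $m$ matches.

Fix $v\succeq b$. Let $U$ be the number of bid orders above $v$ in this slot, including the initial ones. Let $U'$ be the number of uncached contents above $v$ just before the update. The system fetches $(m-U')^+$ contents from $\mathcal B_{\preceq v}$, while the book matches at least $(m-U)^+$ orders there.

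The difference $U-U'$ is the number of jumps out of states in $\mathcal B_{\succ v}$ during the slot. Since $z$ vanishes on these states, the sum of $U-U'$ over all slots is $o(K)$. This proves the first inequality in (d) for $v\succeq b$. For $v\prec b$ its left side is zero. The second inequality is symmetric.

In a slot with only one jump, the book and the system make the same trade. If $Kh_K\to0$, the expected number of jumps that share a slot with another jump is $O(K^2h_K)=o(K)$. This proves (e). ∎

## C Proof of Lemma 3

Suppose that the claim fails. Since $S(b)\ge0$, we can choose $\rho>0$ with
$$\max_{b\preceq v\preceq s}S(v)\le\rho<f/\theta .$$
Rescale time so that $f+\rho=1$. Then $\rho<t_0:=1/(\theta+1)$.

For a bid $v$, put $q(v)=\sigma(\mathcal A_{\succ v})$ and $E(v)=n(\mathcal A_{\prec v})$. For an ask $v$, put $p(v)=\mu(\mathcal B_{\prec v})$ and $D(v)=n(\mathcal B_{\succ v})$.

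**Step 1: inequalities for $p$ and $q$.** By (2), $I(v)\le n(v)$ wherever $z(v)=0$. This covers all bids above $b$ and all asks below $s$. By (b) and (c), $q(b)=1$ and $\tilde n$ vanishes on $\mathcal B_{\prec b}$. Hence every bid $v$ with $b\preceq v\prec s$ satisfies
$$\tilde n(v)\le n(v)(1-q(v))+\mu(v)E(v).$$
By (d), the partial sums of $\mu(v)E(v)-q(v)n(v)$ over these bids, taken upwards from $b$, are nonnegative. Terms with $E(v)=0$ vanish, because $n(v)\le E(v)$. On the other terms the weights $1/E(v)$ are positive and nonincreasing. Summation by parts gives, for every ask $y\preceq s$,
$$p(y)\ge\sum_{v\in\mathcal B_{\prec y},\ n(v)>0}\frac{q(v)n(v)}{E(v)}.\tag{7}$$
Symmetrically, for every bid $x\succeq b$,
$$q(x)\ge\sum_{v\in\mathcal A_{\succ x},\ n(v)>0}\frac{p(v)n(v)}{D(v)}.\tag{8}$$

**Step 2: a common scale.** Lay the bids in increasing order along $(\rho,1)$, giving each bid $v$ an interval of length $n(v)$. Let $x(t)$ be the bid at position $t$. Lay the asks along $(0,1-\rho)$ in the same way, and let $y(t)$ be the ask at position $t$. Then
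$$n(\mathcal B_{\succeq x(t)})\ge1-t,\qquad n(\mathcal A_{\preceq y(t)})\ge t.\tag{9}$$
From now on let $t\in(\rho,1-\rho)$. By (b), we have $n(\mathcal B_{\succ s})=S(s)\le\rho$ and $n(\mathcal A_{\prec b})=S(b)\le\rho$. With (9) and (b), this shows that $b\preceq x(t)\prec s$ and $b\prec y(t)\preceq s$.

We may therefore use $S\le\rho$ at $x(t)$ and at $y(t)$. Together with (9), this gives
$$E(x(t))\le t,\qquad D(y(t))\le1-t .$$
It follows that $x(t)\prec y(t')$ whenever $t<t'$. Otherwise we would have $E(x(t))\ge t'>t$. So (7) and (8) imply
$$p(y(t))\ge\int_\rho^t\frac{q(x(u))}{u}\,du,\qquad q(x(t))\ge\int_t^{1-\rho}\frac{p(y(u))}{1-u}\,du .$$
Define $G(t)=p(y(t))+q(x(1-t))$. Adding the first inequality at $t$ to the second at $1-t$ gives
$$G(t)\ge\int_\rho^t\frac{G(1-u)}{u}\,du.\tag{10}$$
For $t>1/2$ we have $x(1-t)\prec y(t)$. The pair in (c) cannot have both its ask below $x(1-t)$ and its bid above $y(t)$. Hence $G(t)\ge1$ for $t>1/2$.

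**Step 3: comparison.** Let
$$G_*(t)=1+(1-t)\ln\frac{t}{1-t}.$$
The equation $\theta\ln\theta=\theta+1$ says that $G_*(t_0)=0$. The function $G_*(t)/(1-t)$ is strictly increasing, so $G_*>0$ on $(t_0,1)$. Differentiation gives $G_*'(t)=G_*(1-t)/t$. Therefore
$$G_*(t)=\int_{t_0}^t\frac{G_*(1-u)}{u}\,du .$$
Let $\xi\in[0,\infty)$ be the infimum of $G/G_*$ on $(t_0,1-t_0]$. For $t$ in this interval, split the integral in (10) at $t_0$. Use $G(1-u)\ge1$ on the first part and $G\ge\xi G_*$ on the second. This gives
$$G(t)\ge\ln(t_0/\rho)+\xi G_*(t).$$
Since $\ln(t_0/\rho)>0$ and $G_*$ is bounded on this interval, we have contradicted the definition of $\xi$. ∎

## D Proof of Lemma 4

We use the following theorem of Akcoglu and Krengel [15]; see also [16, Chapter 4].

> If $X\subset\mathbb R^n$ is compact and $\Phi:X\to X$ is nonexpansive in the $\ell_1$ norm, then every orbit of $\Phi$ converges to a periodic orbit.

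For $r\in\mathcal R_j$, let $\pi(r)>0$ be $\kappa_j$ times the stationary probability of $r$. Call a configuration *typical* if it can result from an update and its popularity counts are within $\varepsilon_KK$ of $K\pi$. Choose $\varepsilon_K\to0$ so slowly that a stationary configuration is typical with probability tending to one. From any typical start, the popularity counts stay within $o(K)$ of $K\pi$ on bounded time intervals, with probability tending to one.

Let $Y(t)$ be the vector of cached counts divided by $K$. It suffices to show that every weak limit of the stationary process $Y$ has constant paths. Put $\tau=\min_r\pi(r)/(16\bar\nu)$.

**Step 1: coupling.** We claim that two systems with typical starts can be coupled so that
$$\mathbb E\|Y(t)-Y'(t)\|\le\|Y(0)-Y'(0)\|+o(1),\tag{11}$$
uniformly over the starts and over $t\le\tau$.

In each system and for each $r$, choose a status held initially by at least half of the contents of popularity $r$. Call the resulting state the *reserve state* for $r$. With probability tending to one, each system makes at most $2\bar\nu\tau K$ jumps by time $\tau$. By (1), it makes no more swaps than jumps. So at most $K\min_r\pi(r)/4$ contents leave any state, and every reserve state contains contents that never move.

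At each time, equalise the popularity counts of the two systems by adding dummy contents. For each $r$, the system with fewer contents of popularity $r$ receives dummies in its reserve state for $r$. There are $o(K)$ dummies.

Let $\Delta$ be the $\ell_1$ distance between the two padded vectors of cached counts. Pair contents of equal popularity across the two systems so that exactly $\Delta$ pairs have different statuses. Renew this pairing after every event. Let pairs without a dummy jump together, and let all other real contents jump alone. This is a valid coupling because $Q^0=Q^1$.

A joint jump does not increase $\Delta$. A lone jump changes $\Delta$ by at most $4$, and the expected number of lone jumps is $o(K)$.

It remains to consider an update. The reserve states are not exhausted, so the dummies do not affect which swaps are made. The update therefore acts on each padded system by caching its highest-ranked contents, while keeping its number of cached contents fixed. Break ties in both systems by a common numbering of the pairs.

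Suppose, by symmetry, that the cutoff rank in the first system is at least that in the second. A pair selected only in the first system must have had a strictly higher rank there. So it was already cached in the first system and uncached in the second. Hence the number of pairs with statuses $(1,0)$ does not increase. Its difference from the number with statuses $(0,1)$ is unchanged, so that number does not increase either. Thus the update does not increase $\Delta$, and (11) follows.

**Step 2: the evolution is asymptotically deterministic.** Put $\varphi_t(Z)=\mathbb E[Y(t)\mid Z(0)=Z]$. By (11), for typical starts and $t\le\tau$,
$$\|\varphi_t(Z)-\varphi_t(Z')\|\le\|Y(0)-Y'(0)\|+o(1).\tag{12}$$
Now work in stationarity. Fix $t\le\tau$ and an integer $m$, and let $t_i=it/m$. The vectors $\varphi_{t-t_i}(Z(t_i))$ form a martingale from $\varphi_t(Z(0))$ to $Y(t)$.

Conditional expectation minimises mean square error. So the mean squared Euclidean norm of the $i$th increment is at most
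$$\mathbb E\big\|\varphi_{t-t_{i+1}}(Z(t_{i+1}))-\varphi_{t-t_{i+1}}(Z(t_i))\big\|^2\le(4\bar\nu t/m)^2+o(1).$$
Here we used (12), together with (1) and the fact that a jump or a swap changes $Y$ by at most $2/K$. Sum over $i$, let $K\to\infty$, and then let $m\to\infty$. We obtain $Y(t)-\varphi_t(Z(0))\to0$ in probability.

**Step 3: no oscillation.** The stationary processes $Y$ are tight. Any limit is stationary and has bounded paths with Lipschitz constant $4\bar\nu$. Let $\Omega$ be the support of its law on $C([0,\infty))$. This set is compact and closed under forward time shifts.

Apply Step 2 and (12) to two independent copies. We find that all $y,y'\in\Omega$ satisfy
$$\|y(t)-y'(t)\|\le\|y(0)-y'(0)\|$$
for $t\le\tau$, and hence, by shifting, for all $t\ge0$. So $\Phi_t(y(0))=y(t)$ defines a semigroup of nonexpansive maps on the compact set $X=\{y(0):y\in\Omega\}$. These maps preserve the law of the initial point.

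By Poincaré's recurrence theorem, almost every initial point is recurrent for both $\Phi_1$ and $\Phi_{\sqrt2}$. By the quoted theorem, a recurrent point is periodic. Its path is thus continuous and has two periods with irrational ratio. Such a path is constant. ∎

## E Proof of Lemma 5

A *plan* assigns to each class a deterministic stationary single-content rule and one recurrent class of that rule. There are finitely many plans. Let $C$ and $A$ be the average cost and the cached fraction of a plan, with the classes weighted by $\kappa_j$. Then
$$L(\lambda)=\min_{\text{plans}}\{C+\lambda(A-\alpha)\}.\tag{13}$$
This concave function has a maximiser because $0<\alpha<1$. At the maximiser, some minimising plan has $A\ge\alpha$ and some minimising plan has $A\le\alpha$. A mixture of the two has cached fraction $\alpha$ and cost $\max L$.

Set aside a fraction $\varepsilon$ of each class and mark it as uncached. Let the other contents simulate the two plans, in the proportions of the mixture. The simulated statuses are independent. So in the long run at most $M$ of them equal $1$, with probability $1-o(1)$.

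At an update where this event holds, fetch every missing content whose simulated status is $1$. Evict only contents whose simulated status is $0$. At other updates, do nothing.

Between two real fetches of a content there is a simulated fetch. The expected number of contents whose real and simulated statuses differ is $O(\varepsilon K)+o(K)$, since $h_K\to0$. The policy therefore costs at most $K(\max L+O(\varepsilon)+o(1))$. Lemma 1 supplies the matching lower bound. ∎

## F Proof of Theorem 3

**The instance.** Let $d=1$ and fix an integer $m\ge5$. Every content is either *on* or *off*. Only uncached contents that are on incur a running cost. We measure masses, rates and costs in units in which the total mass is $2+1/m$; this does not affect cost ratios.

- Class $0$ has mass $2$, both transition rates equal to $1$, and missing cost $4$.
- Class $j\in\{1,\dots,m\}$ has mass $1/m^2$ and missing cost $2$. It turns on at rate $\phi_j\Lambda_j$ and off at rate $(1-\phi_j)\Lambda_j$, where
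$$\tfrac12<\phi_1<\dots<\phi_m<1,\qquad \Lambda_j=\frac{4m}{\phi_j(1-\phi_j)} .$$

The stationary flow from off to on is $1$ in class $0$ and $4/m$ in each other class. The capacity is the total stationary mass of contents that are on.

Consider the plan that caches class $0$ exactly when it is on and never caches the other classes. It respects the capacity and costs at most $1+2/m$. By (13), $L(\lambda)\le1+2/m$ for $\lambda\ge0$. The plan that caches everything shows that $L(\lambda)<0$ for $\lambda<0$. By Lemma 5, the limiting optimal cost is at most $1+2/m$.

**The indices.** Let $\eta$ be small. Substitution in (5) gives $w_\eta(0,\mathrm{off}_j)=-\eta$ for all $j$, and shows that $w_\eta(1,\mathrm{on}_j)$ is the missing cost of class $j$. It also gives
$$w_\eta(1,\mathrm{off}_0)=1,\qquad w_\eta(0,\mathrm{on}_0)=3-\eta,$$
and, for $j\ge1$,
$$w_\eta(1,\mathrm{off}_j)=\frac{2\phi_j\Lambda_j}{\Lambda_j+\eta},\qquad w_\eta(0,\mathrm{on}_j)=w_\eta(1,\mathrm{off}_j)-\eta\Big(1-\frac2{\Lambda_j+\eta}\Big).$$
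Hence every Whittle order has
$$(1,\mathrm{off}_0)\prec(0,\mathrm{on}_1)\prec(1,\mathrm{off}_1)\prec\dots\prec(0,\mathrm{on}_m)\prec(1,\mathrm{off}_m)\prec(0,\mathrm{on}_0).$$
All states $(0,\mathrm{off}_j)$ lie below this chain, and all states $(1,\mathrm{on}_j)$ lie above $(1,\mathrm{off}_m)$.

**The fetch rate.** Fix a realisation from Lemma 2, which applies by Lemma 4. We show that $f\ge\theta-55/m$. By the choice of capacity, the uncached mass that is on equals the cached mass that is off. If both are zero, (2) gives $f\ge1+m\cdot4/m=5$, and we are done.

Otherwise $b$ is an on state and $s$ is an off state. Since $b\prec s$, we have $b=(0,\mathrm{on}_i)$ and $s=(1,\mathrm{off}_l)$ for some $1\le i\le l\le m$. By Lemma 2(b), contents are fetched only when on and evicted only when off. Summing (2) over the asks of class $j$ gives
$$n(0,\mathrm{on}_j)=n(1,\mathrm{off}_j)=:x_j .$$
Equation (2) also gives $x_0=1$ and $x_j\le4/m$ for $j\ge1$. It shows further that $I=n$ on all bids above $b$ and all asks below $s$. By Lemma 2(b), $x_j=0$ for $1\le j<i$ and for $j>l$.

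For $i\le j\le l$, cut the order just below $(0,\mathrm{on}_j)$. For $j=l+1$, cut it just above $s$. Let $p_j$ be the $\mu$-mass below the cut and $q_j$ the $\sigma$-mass above it. Put
$$E_j=1+x_i+\dots+x_{j-1},\qquad D_j=f+1-E_j .$$
Then $p_i=0$, $q_i=1$, $D_i=f$ and $p_{l+1}=D_{l+1}=1$. For $i\le j\le l$, the identity $n=\tilde n$ reads
$$E_j(p_{j+1}-p_j)=q_jx_j,\qquad D_{j+1}(q_j-q_{j+1})=p_{j+1}x_j .$$
These are discrete forms of Luckock's equations [12,14]. They show that $E_jp_j+D_jq_j$ does not depend on $j$, so it equals $f$. Consequently,
$$\frac{p_{j+1}}{D_{j+1}}-\frac{p_j}{D_j}=\frac{fx_j}{E_jD_jD_{j+1}}=\frac f{E_j}\int_{D_{j+1}}^{D_j}\frac{dt}{t^2}.$$
On this range of integration, $f+1-t\le E_j+4/m\le(1+4/m)E_j$. Summing over $j$ gives
$$1\le\Big(1+\frac4m\Big)\int_1^f\frac{f\,dt}{t^2(f+1-t)}=\Big(1+\frac4m\Big)\Big(1-\frac{2\Psi(f)}{(f+1)^2}\Big),$$
where $\Psi(f)=f+1-f\ln f$. Hence $\Psi(f)\le2(f+1)^2/m$.

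The function $\Psi$ is concave, with $\Psi(1)=2$ and $\Psi(\theta)=0$. If $f\le\theta$, it follows that $\Psi(f)\ge2(\theta-f)/(\theta-1)$, and therefore
$$\theta-f\le\frac{(\theta-1)(\theta+1)^2}{m}<\frac{55}{m}.$$
So $f\ge\theta-55/m$ in every realisation. For large $m$ we conclude that
$$\liminf_{K\to\infty}\frac{J_K}{J_K^*}\ge\frac{\theta-55/m}{1+2/m},$$
and the right side tends to $\theta$ as $m\to\infty$. ∎
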